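# How often adaptive estimation of a quadratic functional of a density must miss the non-adaptive rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\int f^2$ for a bounded density $f$ whose Haar coefficients lie in a Besov body $\mathcal B_{\alpha,2,\infty}(R)$ with unknown $\alpha$. Risk is the mean squared error after removal of the efficient linear term. For a fixed density we count, with weight $1/n$, the sample sizes $n\le N$ at which the risk exceeds a large multiple of the non-adaptive rate $n^{-8\alpha/(1+4\alpha)}$. For every estimator satisfying the oracle inequality of Laurent (2005), this count is at least
$$(1+o(1))\,\frac{\log N\,\log\log\log N}{(1+4\alpha)\log\log N}$$
at almost every density of an explicit random family. One estimator attains this bound, constant included, for all $\alpha$. We obtain the exact asymptotics for a whole scale of weaker oracle inequalities. If only the usual adaptive rate is required, the optimal count falls to order $\log\log N$, with a constant tending to $1/2$ as the multiple grows.

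**Mathematics Subject Classification.** 62G05, 62G20, 62C20.

**Keywords and phrases.** Adaptive estimation, quadratic functionals, oracle inequalities, lower bounds, Besov bodies.

## 1. Introduction

We observe independent real random variables $X_1,\dots,X_n$ with a bounded density $f$, and we wish to estimate $\theta=\int f^2$. Our purpose is to determine at how many sample sizes a single density must pay the price of adaptation.

When the smoothness $\alpha$ of $f$ is known, $\theta$ can be estimated efficiently if $\alpha>1/4$, and at the minimax rate $\rho_n=n^{-4\alpha/(1+4\alpha)}$ otherwise. See Bickel and Ritov [1], Birgé and Massart [3] and Laurent [15]. Efromovich and Low [8, 9] showed that, for $\alpha<1/4$, ignorance of $\alpha$ multiplies the maximal quadratic risk by $(\log n)^{4\alpha/(1+4\alpha)}$.

Laurent [16] reached this adaptive rate in the density model by penalization, following the Gaussian work of Laurent and Massart [17]. She proved more than a rate: her estimator satisfies, at every bounded density, a non-asymptotic oracle inequality with a logarithmic weight on the variance term.

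Giné and Nickl [12] later obtained the adaptive rate with kernels. In Gaussian models, Cai and Low [6] treated sparse bodies and Klemelä [14] obtained sharp constants. Adaptive lower bounds for other integral functionals are given by Mukherjee, Tchetgen Tchetgen and Robins [19], and for the $\mathbb L_2$-norm on anisotropic classes by Cleanthous, Georgiadis and Lepski [7].

In these lower bounds the unfavourable density changes with $n$. Brown, Low and Zhao [5] showed that asymptotics at a fixed function can be very different. Van Erven, Grünwald and de Rooij [10] showed that summing risks over sample sizes can reconcile conflicting requirements in model selection. This suggests asking whether the guarantees of [16] can be kept while, at each density, the logarithm is removed for most $n$.

We show that they can, and that the oracle inequality determines exactly how many sample sizes must remain. Give the integer $n$ the mass $1/n$, so that $[1,N]$ has mass about $\log N$. The table gives the smallest achievable worst-case mass of the $n\le N$ at which the risk (1) below exceeds $\lambda\rho_n^2$, for a large constant $\lambda$. Here $2^J$ is the number of bins per unit length.

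| Variance term in the oracle inequality | Mass of the exceptional sample sizes |
|---|---|
| $2^J\log(2^J+1)/n^2$, as in [16] | $\sim\dfrac{\log N\,\log\log\log N}{(1+4\alpha)\log\log N}$ |
| $2^{J+J^\gamma}/n^2$, $0<\gamma<1$ | $\sim\dfrac{\gamma}{2(1-\gamma)}\Big(\dfrac{2\log_2N}{1+4\alpha}\Big)^{1-\gamma}\log\log N$ |
| $2^{(1+\delta)J}/n^2$, $\delta>0$ | $\sim\dfrac{(\log\log N)^2}{4\log(1+\delta)}$ |
| No oracle inequality, adaptive rate only | of order $\log\log N$, with constant tending to $1/2$ as $\lambda\to\infty$ |

By comparison, there are densities at which the estimator of [16] pays the full logarithm at every large $n$.

Section 2 defines our estimators and Section 3 states the results. Section 4 presents the risk bounds behind the positive results. The proofs are in Section 5, and two lemmas are proved in the Appendix.

## 2. Estimation *via* selection of a level

Let $\phi=\mathbb 1_{[0,1)}$ and $\psi=\mathbb 1_{[0,1/2)}-\mathbb 1_{[1/2,1)}$. For $j\ge0$ and $k\in\mathbb Z$, put $\phi_{j,k}=2^{j/2}\phi(2^j\cdot-k)$ and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. Write $f_J$ for the orthogonal projection of $f$ onto the span of the $\phi_{J,k}$, and set
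$$b_j=\sum_k\Big(\int f\psi_{j,k}\Big)^2,\qquad B_J=\sum_{j\ge J}b_j=\|f-f_J\|_2^2,\qquad\theta_J=\int f_J^2 .$$
For $\alpha,R,M>0$, the class studied in [16] is
$$\mathcal F(\alpha,R,M)=\{\text{densities } f:\ \|f\|_\infty\le M,\ \ b_j\le R^22^{-2\alpha j}\text{ for all }j\ge0\}.$$
An unbiased estimator of $\theta_J$ is
$$\widehat\theta_J=\frac1{n(n-1)}\sum_k\sum_{l\ne l'}\phi_{J,k}(X_l)\phi_{J,k}(X_{l'}).$$
Throughout, $n\ge3$, and $J_n$ is the largest integer with $2^{J_n}\le n^2/\log^3n$. We put
$$a=\tfrac12+2\alpha,\qquad s_n=\frac{\log_2n}{a},\qquad\text{so that}\qquad\rho_n=2^{s_n/2}/n=2^{-2\alpha s_n}.$$
Thus $s_n$ is the level one would use if $\alpha$ were known. Note that $s_n<J_n$ for large $n$.

An *estimator* is a sequence $\widetilde\theta=(\widetilde\theta_n)$, one statistic for each sample size. As in [16], its risk is
$$\mathcal R_n(\widetilde\theta,f)=\mathbb E\big[(\widetilde\theta_n-\theta-L_n)^2\big],\qquad L_n=\frac2n\sum_{l=1}^n(f(X_l)-\theta).\tag{1}$$

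**Two requirements.** The first is the adaptive rate: for all $\alpha,R,M>0$,
$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathcal R_n(\widetilde\theta,f)=O\big((\log n)^{4\alpha/(1+4\alpha)}\rho_n^2\big).\tag{A}$$
For the second, call *weight* a concave function $\omega$ on $[0,\infty)$ with $\omega(u)\ge\log_2(u+2)$. Such a function is nondecreasing. Put $\Gamma(u)=u+\omega(u)$. The oracle inequality with weight $\omega$ requires that, for all $M$, all densities with $\|f\|_\infty\le M$ and all $n\ge3$,
$$\mathcal R_n(\widetilde\theta,f)\le C(M)\min_{0\le J\le J_n}\Big\{B_J^2+\frac{2^{\Gamma(J)}}{n^2}\Big\}.\tag{$\mathrm O_\omega$}$$

The estimator of [16] is
$$\widehat\theta^{\rm pen}=\max_{0\le J\le J_n}\Big\{\widehat\theta_J-\frac{\kappa}{n}\sqrt{(\widehat\theta_J+1)2^J\log(2^J+1)}\Big\}.$$
By Theorem 1 and Proposition 2 of that paper, for a suitable $\kappa$ it satisfies (A), and $(\mathrm O_\omega)$ with $\omega(u)=\log_2(u+2)$.

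**A selection rule with memory.** Let $\omega$ be a weight, or let $\omega\equiv\infty$. Set
$$Z_j=n2^{-j/2}(\widehat\theta_{j+1}-\widehat\theta_j),\qquad\mu_j=\mu_j(n)=\mathbb EZ_j=n2^{-j/2}b_j,\qquad\widehat\sigma^2=1+\widehat\theta_{J_n},$$
and define the thresholds
$$z_n(J,j)=\begin{cases}\sqrt{j-J+1}&\text{if }J\le j,\\[2pt] n^{1-j/J}\,\dfrac{J}{j+1}&\text{if }j<J\le\Gamma(j),\\[4pt] \infty&\text{if }J>\Gamma(j).\end{cases}$$
A level $0\le J<J_n$ is *accepted* if $Z_j\le\kappa\widehat\sigma z_n(J,j)$ for all $0\le j<J_n$. The level $J_n$ is always accepted. With $\widehat J$ the smallest accepted level, our estimator is
$$\widehat\theta^\omega=\widehat\theta_{\widehat J}.$$
It uses no knowledge of $\alpha$, $R$ or $M$.

Taking the smallest accepted model is Lepski's method [18]; see Spokoiny and Willrich [21] for critical values indexed by pairs of models. The special feature here is the second line of $z_n$. If $b_j=2^{-2\alpha j}$, then $\mu_j=n^{1-j/s_n}$. A coarse level $j$ can therefore reveal that $J$ is below $s_n$, and we let it reject the next $\omega(j)$ levels on that evidence. Extrapolation across levels is familiar under self-similarity assumptions, as in Picard and Tribouley [20]. We make no such assumption.

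## 3. Main results

Given $\alpha$, define the mass of the exceptional sample sizes by
$$S_N(\widetilde\theta,f,\lambda)=\sum_{n=3}^N\frac1n\,\mathbb 1\{\mathcal R_n(\widetilde\theta,f)>\lambda\rho_n^2\}.$$
To a weight $\omega$ we attach the function
$$H(s)=\frac12\int_1^s\frac{\log\omega(u)}{u\log(1+\omega(u)/u)}\,du .$$

**Theorem 1.** *Let $\omega$ be a weight and let $\alpha,R>0$. There is a random density $f_\varepsilon\in\mathcal F(\alpha,R,3/2)$, whose law depends only on $(\omega,\alpha,R)$, with the following property. For every estimator $\widetilde\theta$ satisfying $(\mathrm O_\omega)$, almost surely,*
$$\liminf_{N\to\infty}\frac{S_N(\widetilde\theta,f_\varepsilon,\lambda)}{H(s_N)}\ge1\qquad\text{for all }\lambda>0 .$$

This bound is attained. In the next two theorems $\kappa\ge\kappa_0$ is fixed, where $\kappa_0$ is an absolute constant.

**Theorem 2.** *For every weight $\omega$, the estimator $\widehat\theta^\omega$ satisfies (A) and $(\mathrm O_\omega)$. For all $\alpha,R,M>0$ there is $\lambda$ such that*
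$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal F(\alpha,R,M)}\frac{S_N(\widehat\theta^\omega,f,\lambda)}{H(s_N)}\le1 .$$

Without an oracle inequality, the exceptional set can be much smaller.

**Theorem 3.**

*(i) The estimator $\widehat\theta^\infty$ satisfies (A). For all $\alpha,R,M,\eta>0$ there are $\lambda$ and $C$ such that, for all $N\ge3$,*
$$\sup_{f\in\mathcal F(\alpha,R,M)}S_N(\widehat\theta^\infty,f,\lambda)\le\Big(\frac12+\eta\Big)\log\log N+C .$$

*(ii) If $\widetilde\theta$ satisfies (A), then for all $\alpha,R>0$ there is $f\in\mathcal F(\alpha,R,3/2)$ such that*
$$\limsup_{N\to\infty}\frac{S_N(\widetilde\theta,f,\lambda)}{\log\log N}\ge\frac12\qquad\text{for all }\lambda>0 .$$

The penalized estimator is far from these bounds.

**Proposition 1.** *Let $f$ be a bounded density with $b_j=R^22^{-2\alpha j}$ for all large $j$, where $\alpha,R>0$. For every $\kappa>0$ there is $c>0$ such that, for all large $n$,*
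$$\mathcal R_n(\widehat\theta^{\rm pen},f)\ge c\,(\log n)^{4\alpha/(1+4\alpha)}\rho_n^2 .$$
*In particular $S_N(\widehat\theta^{\rm pen},f,\lambda)\sim\log N$ for every $\lambda$.*

**Comments.**

1) If $\omega(u)=o(u)$, then $H(s)\sim\int_1^s\frac{\log\omega(u)}{2\omega(u)}du$. The first three rows of the table correspond to $\omega(u)=\log_2(u+2)$, $u^\gamma+c$ and $\delta u+c$. The constant $c$ is chosen to make $\omega$ a weight and does not affect $(\mathrm O_\omega)$.

2) Since $\mathbb EL_n^2\le4M^2/n$, for $\alpha\le1/4$ the three theorems remain true if $S_N$ is defined with the ordinary risk $\mathbb E(\widetilde\theta_n-\theta)^2$. For $\alpha<1/4$, Theorem 1 also holds if $(\mathrm O_\omega)$ is assumed only for the ordinary risk, with an extra term $C(M)/n$. For $\alpha>1/4$, (A) gives $n\mathcal R_n\to0$, so our estimators are efficient.

3) For every weight, $\log\log N=o(H(s_N))$. Hence no estimator with the property in Theorem 3(i) satisfies any of the inequalities $(\mathrm O_\omega)$, even with a polynomial loss in the dimension.

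4) The exceptional set depends on $f$, which is why the upper bounds do not contradict [8]. The bounds on its mass are uniform in $f$.

5) The sharp constants concern the mass of the exceptional set. We do not optimize $\lambda$, and unlike [16] we do not track the dependence of the risk on $R$ and $M$. The lower bounds are proved for the Haar–Besov bodies of [16], not for Hölder balls.

## 4. An oracle inequality

The upper bounds rest on a comparison of $\widehat J$ with a deterministic level. Fix $f\in\mathcal F(\alpha,R,M)$ and put $K=4\kappa\sqrt{M+2}$. An integer $J\in[0,s_n]$ is *excluded at $n$* if some integer $j\in[0,s_n]$ satisfies
$$\mu_j(n)>K\max\big\{z_n(J,j),\sqrt{s_n-J+2}\big\}.\tag{2}$$
Integers $J>s_n$ are never excluded. Let $D_n$ be the smallest nonnegative integer not excluded at $n$.

**Proposition 2.** *Let $\kappa\ge\kappa_0$, and let $\omega$ be a weight or $\omega\equiv\infty$.*

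*(i) If $\omega$ is a weight, $\widehat\theta^\omega$ satisfies $(\mathrm O_\omega)$.*

*(ii) The estimator $\widehat\theta^\omega$ satisfies (A).*

*(iii) If $f\in\mathcal F(\alpha,R,M)$ and $s_n<J_n$, then*
$$\mathcal R_n(\widehat\theta^\omega,f)\le C(\kappa,\alpha,R,M)\,\rho_n^2+5B_{D_n}^2 .$$

Part (iii) reduces Theorems 2 and 3(i) to a counting problem about the sequence $(b_j)$.

## 5. Proofs

Constants $C,c>0$ may change from line to line and never depend on $n$. In Sections 5.1 and 5.2 they depend on $f$ only through the parameters of its class. Put
$$\sigma^2=1+\theta_{J_n},\qquad\Omega=\{|\widehat\sigma^2-\sigma^2|\le1/2\}.$$
On $\Omega$ we have $\sigma^2/2\le\widehat\sigma^2\le M+2$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\|f\|_\infty\le M$. There are nonnegative random variables $V_J$, $0\le J\le J_n$, and $W_j$, $0\le j<J_n$, such that*
$$|\widehat\theta_J-\theta-L_n+B_J|\le\frac{B_J}2+\frac{2^{J/2}V_J}n,\qquad|Z_j-\mu_j|\le\frac{\mu_j}2+W_j.\tag{3}$$
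*For every $p\ge1$, $\mathbb EV_J^p$ and $\mathbb EW_j^p$ are at most $C(p,M)$. Moreover $\mathbb P(\Omega^c)\le C(M)n^{-8}$. Finally, there is an absolute constant $\kappa_1$ such that, for all integers $1\le t\le3i$,*
$$\mathbb P\Big(\sum_{i\le j<\min(i+t,J_n)}W_j^2>\kappa_1\sigma^2t\Big)\le C(M)e^{-6t}.\tag{4}$$

**Lemma 2.** *Let $\omega$ be a weight and $c_\omega=1+\omega(1)$. Then $\Gamma$ is $c_\omega$-Lipschitz on $[1,\infty)$, and the following hold.*

*(a) If $u\to\infty$ and $v-u\sim\omega(u)$, then $H(v)-H(u)\sim\frac12\log\omega(u)$.*

*(b) $\log s=o(H(s))$ as $s\to\infty$.*

*(c) For every $\tau>0$ there is $u_\tau$ such that $\frac12\log(v-u)\le(1+\tau)(H(v)-H(u))$ whenever $u\ge u_\tau$ and $v\ge\Gamma(u)$.*

### 5.1. Proof of Proposition 2

Take $\kappa_0=\max(8,5\sqrt{\kappa_1})$. We use two facts about the thresholds. Since $2^{J_n}\le n^2$,
$$z_n(J,j)^2\ge2^{J-j}\ge J-j+1\qquad(j<J\le J_n).\tag{5}$$
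Since $n=2^{as_n}$,
$$n^{1-j/J}=2^{a(s_n-j)}\,2^{aj(J-s_n)/J}.\tag{6}$$

**Control of large values of $\widehat J$.** Suppose that an integer $J^*\ge0$ satisfies
$$\mu_j\le z_n(J,j)\qquad\text{for all }J^*\le J<J_n,\ \ 0\le j<J_n.\tag{7}$$
We claim that, for all integers $d\ge1$,
$$\mathbb P(\widehat J\ge J^*+3d,\ \Omega)\le C(M)e^{-6d}.\tag{8}$$

Put $m=J^*+2d$. On the event in (8), each $J\in[m,m+d)$ is rejected by some level $j=j(J)$. By (3), (7) and $\kappa\ge8$,
$$W_j>\Big(\frac{\kappa\sigma}{\sqrt2}-\frac32\Big)z_n(J,j)\ge\frac{\kappa\sigma}2z_n(J,j).$$
One of three cases occurs.

* Some $j(J)$ is less than $m-d$. Then $W_j^2>2^{m-j}$ by (5). Moments of order 18 and a union bound give probability at most $C2^{-9d}\le Ce^{-6d}$.
* Some $j(J)$ is at least $m+2d$. Then $W_j^2>\kappa^2\sigma^2t/4$ with $t=j-m-d\in[d,j]$. Applying (4) with $i=j$ and summing over $j$ gives probability at most $Ce^{-6d}$.
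* All $j(J)$ lie in $[m-d,m+2d)$. Since $z_n(J,j)^2\ge|J-j|+1$, a given $j$ equals $j(J)$ for at most $8W_j^2/(\kappa\sigma)^2$ values of $J$. The sum of the $W_j^2$ over this interval is therefore at least $\kappa^2\sigma^2d/8>3\kappa_1\sigma^2d$. We apply (4) with $i=m-d\ge d$ and $t=3d$.

This proves (8). By the Cauchy–Schwarz inequality,
$$\mathbb E\big[2^{\widehat J}V_{\widehat J}^2\big]\le C\sum_{J\le J_n}2^J\,\mathbb P(\widehat J=J)^{1/2}\le C\sum_{J\le J_n}2^J\big(e^{-(J-J^*)_+}+n^{-4}\big)\le C2^{J^*}.$$
Using (3) and $B_J\le M$, we conclude that (7) implies
$$\mathcal R_n(\widehat\theta^\omega,f)\le C(M)\frac{2^{J^*}}{n^2}+5\,\mathbb E\big[B_{\widehat J}^2\mathbb 1_\Omega\big].\tag{9}$$

**Control of the bias.** On $\Omega\cap\{\widehat J<J_n\}$, acceptance of $\widehat J$ and (3) give
$$\mu_j\le\frac K2z_n(\widehat J,j)+2W_j\qquad(0\le j<J_n).\tag{10}$$
Hence, on $\Omega$ and for every $J\le J_n$,
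$$B_{\widehat J}\le B_J+\frac1n\sum_{j<J}2^{j/2}(K\sqrt J+2W_j).$$
It follows that
$$\mathbb E\big[B_{\widehat J}^2\mathbb 1_\Omega\big]\le C\min_{J\le J_n}\Big\{B_J^2+\frac{(J+2)2^J}{n^2}\Big\}.\tag{11}$$

**Proof of (i).** Let $J^*$ be the smallest nonnegative integer that exceeds $j+\min\{\omega(j),2\log_2\mu_j\}$ for every $j<J_n$ with $\mu_j>1$. Then (7) follows from (5) and $z_n\ge1$.

Either $J^*=0$, or $2^{J^*}\le2\min\{2^{\Gamma(j)},n^2b_j^2\}$ for some $j$. We have $b_j\le B_J$ if $J\le j$, and $\Gamma(j)\le\Gamma(J)$ if $J>j$. So $2^{J^*}/n^2$ is at most twice the minimum in $(\mathrm O_\omega)$. Now (9), (11) and $J+2\le2^{\omega(J)}$ prove (i).

**Proof of (ii).** We may assume $R\ge1$. On $\mathcal F(\alpha,R,M)$ we have $\mu_j\le R^22^{a(s_n-j)}$. We check (7) for
$$J^*=\lceil s_n+4R^2\log_2(2R^2)\rceil .$$
Let $J\ge J^*$. If $j\ge J$, then $\mu_j\le1$. If $j<J$, by (6) it suffices to show that
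$$2^{aj(J-s_n)/J}\frac J{j+1}\ge R^2 .$$
This is clear if $J/(j+1)\ge R^2$. Otherwise $j/J\ge1/(2R^2)$, because $J\ge2R^2$, and the first factor is at least $2R^2$.

Thus (9) gives
$$\mathcal R_n(\widehat\theta^\omega,f)\le C\rho_n^2+5\,\mathbb E\big[B_{\widehat J}^2\mathbb 1_\Omega\big].\tag{12}$$
Taking $2^J$ of order $(n^2/\log n)^{1/(1+4\alpha)}$ in (11) proves (A).

**Proof of (iii).** Write $s=s_n$. For every $J$,
$$B_J\le\rho_n\Big(C+\sum_{J\le j\le s}2^{-(s-j)/2}\mu_j\Big).\tag{13}$$
Let $J<D_n$, and fix $j$ as in (2). On $\Omega\cap\{\widehat J=J\}$, (10) gives $W_j\ge\mu_j/4\ge\sqrt{s-J+2}$. This event thus has probability at most $C(s-J+2)^{-3}$.

On the same event, (10) and (13) give
$$B_J\le C\rho_n\big(\sqrt{s-J+2}+\overline W\big),\qquad\overline W=\sum_{i\le s}2^{-(s-i)/2}W_i .$$
As $\mathbb E\overline W^2\le C$, summing over $J<D_n$ yields $\mathbb E[B_{\widehat J}^2\mathbb 1_{\Omega\cap\{\widehat J<D_n\}}]\le C\rho_n^2$. On $\{\widehat J\ge D_n\}$ we have $B_{\widehat J}\le B_{D_n}$. We conclude by (12). ∎

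### 5.2. Proof of Theorem 2 and of Theorem 3(i)

By Proposition 2, only the bounds on $S_N$ remain. Fix $f\in\mathcal F(\alpha,R,M)$ and $\eta>0$. For Theorem 2, take $\eta=1$.

**The gap.** Set $G_n=s_n-D_n+2\in[1,s_n+2]$. When $n$ is replaced by $n'\ge n$, the left side of (2) is multiplied by $n'/n$. The right side is multiplied by at most $n'/n$, since
$$\sqrt{1+(s_{n'}-s_n)/2}\le2^{(s_{n'}-s_n)/2}\le n'/n .$$
So an excluded level stays excluded, and
$$G_{n'}\le G_n+s_{n'}-s_n\le G_n+2\log_2(n'/n).\tag{14}$$

**Critical sample sizes.** Choose $\Lambda\ge(4eK)^2$ so large that, for all $m\ge\Lambda$ and $u\ge1$,
$$2+4u\log_2(2Kum^{4a})\le mu^{1+\eta}.\tag{15}$$
If $\omega$ is a weight, require also that, for all $m\ge\Lambda$,
$$2+4c_\omega\log_2m\le m/2.\tag{16}$$
Choose $n_0$ such that $2\le s_n<J_n$ and $4\log_2(K\sqrt{s_n+2})\le s_n/2$ for all $n\ge n_0$.

Call $n\ge n_0$ *critical* if some integer $j\in[D_n,s_n]$ satisfies $\mu_j(n)\ge\Lambda2^{(s_n-j)/4}$. If $n\ge n_0$ is not critical, (13) gives $B_{D_n}\le C\Lambda\rho_n$. Proposition 2(iii) then gives $\mathcal R_n\le\lambda\rho_n^2$, with $\lambda$ independent of $f$ and $n$. It therefore suffices to bound the mass of the critical integers.

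Let $n$ be critical, choose such a $j$, and put $m=\mu_j(n)$. Since $D_n$ is not excluded,
$$\Lambda\le m\le K\sqrt{G_n},\qquad s_n-j\le4\log_2m\le s_n/2.\tag{17}$$

**A covering.** Let $n_1$ be the first critical integer. Given $n_r$, with associated $j_r$ and $m_r$, put
$$t_r=s_{n_r},\qquad q_r=4K\sqrt{G_{n_r}}/m_r\ge4,$$
and let $n_{r+1}$ be the first critical integer at least $q_rn_r$, if there is one. The intervals $[n_r,q_rn_r)$ cover all critical integers. Since $m_r\ge(4eK)^2$, the $r$-th interval has mass at most
$$1+\log q_r\le\tfrac12\log(G_{n_r}/m_r).\tag{18}$$

We claim that each step $r\to r+1$ satisfies one of the following:
$$G_{n_{r+1}}/m_r\le(t_{r+1}/t_r)^{1+\eta},\tag{I}$$
$$t_{r+1}\ge\Gamma(t_r)\quad\text{and}\quad G_{n_{r+1}}/m_r\le t_{r+1}-t_r.\tag{II}$$
When $\omega\equiv\infty$, (I) always holds.

To prove this, write $n=n_{r+1}$, $s=t_{r+1}$, $j=j_r$, $m=m_r$, $J=D_n$ and $y=n/n_r\ge q_r$. Note that $J\le s$, because $n$ is critical. By (14),
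$$K^2G_n\le\frac{m^2q_r^2}{16}+2K^2\log_2y<m^2y^2=\mu_j(n)^2 .$$
Since $J$ is not excluded at $n$, we must have $\mu_j(n)\le Kz_n(J,j)$. This rules out $J\le j$, for then $z_n(J,j)\le\sqrt{G_n}$.

Suppose first that $j<J\le\Gamma(j)$. By (17), $\mu_j(n)=m2^{a(s-t_r)}\ge m^{-4a}2^{a(s-j)}$. Then (6) gives
$$2^{aj(s-J)/J}\le Km^{4a}\frac J{j+1}.$$
With $u=s/t_r$, we have $J/j\le s/j\le2u$ by (17). As $a>1/2$, it follows that $s-J\le4u\log_2(2Kum^{4a})$. By (15), this is (I).

Suppose now that $J>\Gamma(j)$, so that $\omega$ is a weight, and that (I) fails, so that $G_n>m$. By Lemma 2, (17) and (16),
$$G_n\le s-\Gamma(j)+2\le s-\Gamma(t_r)+m/2 .$$
Hence $0<G_n\le2(s-\Gamma(t_r))$, which implies (II). The claim is proved.

**Summation.** Let $n_k$ be the last of the $n_r$ not exceeding $N$. (If there is none, $S_N\le C$.) By (18), the critical integers up to $N$ have mass at most
$$\frac12\log G_{n_1}+\frac12\sum_{r<k}\log\frac{G_{n_{r+1}}}{m_r}.$$
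We have $G_{n_1}\le2t_1$, and the bounds (I) telescope. Therefore
$$S_N(\widehat\theta^\omega,f,\lambda)\le C+\frac{1+\eta}2\log s_N+\frac12\sum_{r<k,\ \text{(I) fails}}\log(t_{r+1}-t_r).\tag{19}$$

If $\omega\equiv\infty$, the last sum is empty, and Theorem 3(i) follows.

If $\omega$ is a weight, fix $\tau>0$. By (II) and Lemma 2(c), the terms with $t_r\ge u_\tau$ contribute at most $(1+\tau)H(s_N)$ to (19). There are at most $u_\tau+1$ other terms, since each has $t_{r+1}-t_r\ge1$, and each is at most $\log s_N$. By Lemma 2(b), the right side of (19) is at most $(1+\tau+o(1))H(s_N)$, uniformly in $f$. Since $\lambda$ does not depend on $\tau$, Theorem 2 follows. ∎

### 5.3. Proof of Theorem 1

The next lemma is a constrained risk inequality in the spirit of Brown and Low [4], applied to random signs as in [8, 9]. We need a form that holds for most choices of signs and allows for the random centring in (1).

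**Lemma 3.** *Let $g$ be a bounded density on $[0,1)$ with $g\ge1/2$ there, whose Haar coefficients at level $j$ vanish. Let $400/n\le b\le1/4$ and $\mu=n2^{-j/2}b$. For independent uniform signs $\varepsilon_k$, put*
$$h_\varepsilon=\sqrt b\,2^{-j/2}\sum_{k=0}^{2^j-1}\varepsilon_k\psi_{j,k}.$$
*Then, for every estimator,*
$$\mathbb P_\varepsilon\Big(\mathcal R_n(\widetilde\theta,g+h_\varepsilon)<\frac{b^2}{16}\Big)\le\frac{4e^{\mu^2}}b\sqrt{\mathcal R_n(\widetilde\theta,g)} .$$

*Proof.* Since $|h_\varepsilon|=\sqrt b$ on $[0,1)$, the function $g+h_\varepsilon$ is a density. Put $c_k=\int\psi_{j,k}^2/g\le2$. Under $g$, the likelihood ratio of the mixture over $\varepsilon$ has second moment
$$\mathbb E_{\varepsilon,\varepsilon'}\Big(1+b2^{-j}\sum_k\varepsilon_k\varepsilon_k'c_k\Big)^n\le\prod_k\cosh(nb2^{-j}c_k)\le e^{2\mu^2}.$$

Let $T(f)=\frac2n\sum_lf(X_l)-\int f^2$, which is the centring in (1), and let $E=\{|\widetilde\theta_n-T(g)|\ge b/2\}$. The Markov and Cauchy–Schwarz inequalities give
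$$\mathbb E_\varepsilon\,\mathbb P_{g+h_\varepsilon}(E)\le\frac{2e^{\mu^2}}b\sqrt{\mathcal R_n(\widetilde\theta,g)} .$$
By Markov's inequality in $\varepsilon$, it suffices to show that the risk is at least $b^2/16$ whenever $\mathbb P_{g+h_\varepsilon}(E)\le1/2$.

Since $\int gh_\varepsilon=0$,
$$T(g+h_\varepsilon)=T(g)+b+\frac2n\sum_l(h_\varepsilon(X_l)-b).$$
Under $g+h_\varepsilon$, the last term is centred and has variance at most $4b/n\le b^2/100$. Off $E$ we have $|\widetilde\theta_n-T(g)-b|\ge b/2$. Hence
$$\sqrt{\mathcal R_n(\widetilde\theta,g+h_\varepsilon)}\ge\frac b{2\sqrt2}-\frac b{10}\ge\frac b4 .\qquad∎$$

**The random density.** We space the active levels slightly further apart than the oracle inequality allows an estimator to anticipate. Starting from a large integer $j_0$, define for $r\ge1$
$$x_r=\frac{\omega(j_{r-1})}{\log\omega(j_{r-1})},\qquad j_r=\lceil\Gamma(j_{r-1}+1)+x_r\rceil .$$
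Then $j_r-j_{r-1}\sim\omega(j_{r-1})$. With independent uniform signs $\varepsilon_{r,k}$, let
$$f_\varepsilon=\phi+R\sum_{r\ge1}2^{-(\alpha+1/2)j_r}\sum_{k=0}^{2^{j_r}-1}\varepsilon_{r,k}\psi_{j_r,k}.$$
We take $j_0$ so large that $R\sum_{j>j_0}2^{-\alpha j}\le1/2$. Then $f_\varepsilon\in\mathcal F(\alpha,R,3/2)$ for every $\varepsilon$.

**One window of sample sizes.** Let
$$I_r=\Big\{n:\ 1\le n2^{-aj_r}\le\frac{\sqrt{x_r}}{4R^2}\Big\},\qquad\ell_r=\sum_{n\in I_r}\frac1n .$$
In what follows $r$ is large. Then $I_r\subset[2^{aj_r},2^{aj_{r+1}})$, so the windows are disjoint. By Lemma 2(a),
$$\ell_r\sim\tfrac12\log\omega(j_{r-1})\sim H(j_r)-H(j_{r-1}).\tag{20}$$

Fix $n\in I_r$ and put $b=R^22^{-2\alpha j_r}$. Let $g$ be $f_\varepsilon$ with level $j_r$ deleted, so that $1/2\le g\le3/2$ on $[0,1)$. Apply $(\mathrm O_\omega)$ to $g$ with $J=j_{r-1}+1\le J_n$. This gives
$$\mathcal R_n(\widetilde\theta,g)\le C\big(b^22^{-4\alpha(j_{r+1}-j_r)}+2^{j_r-x_r-2aj_r}\big)\le Cb^22^{-x_r},\tag{21}$$
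because $x_r=o(j_{r+1}-j_r)$. The constant does not depend on the signs.

If $\alpha<1/4$, then $1/n\le Cb^22^{-(1/2-2\alpha)j_r}$ and $x_r=o(j_r)$. So (21) is unchanged by an extra term $C/n$, as asserted in Comment 2.

We apply Lemma 3 conditionally on the signs at the other levels. Here $nb\ge R^22^{j_r/2}\ge400$ and $\mu^2\le x_r/16$. Therefore
$$\mathbb P_\varepsilon\big(\mathcal R_n(\widetilde\theta,f_\varepsilon)<b^2/16\big)\le Ce^{-x_r/4}.$$
Let $Y_r$ be the mass of the $n\in I_r$ for which $\mathcal R_n(\widetilde\theta,f_\varepsilon)<b^2/16$. Then $\mathbb E_\varepsilon Y_r\le C\ell_re^{-x_r/4}\le Ce^{-x_r/5}$. Moreover
$$b^2/\rho_n^2=R^4\,(n2^{-aj_r})^{4\alpha/a}.\tag{22}$$
So $b^2/16>\lambda\rho_n^2$ on all of $I_r$ except a part of mass at most $C(\lambda)$. Consequently the exceptional sample sizes in $I_r$ have mass at least $\ell_r-Y_r-C(\lambda)$.

**All windows.** Since $\omega(j_{r-1})\ge\log_2(r+1)$, we have $x_r\ge\sqrt{\log r}$ for large $r$. Hence $\sum_r\mathbb E_\varepsilon Y_r/r<\infty$. By Kronecker's lemma, $\sum_{r\le k}Y_r=o(k)$ almost surely.

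On this event, let $j_{k+1}\le s_N<j_{k+2}$. Since $\ell_r\to\infty$, (20) gives, for every $\lambda$,
$$S_N(\widetilde\theta,f_\varepsilon,\lambda)\ge(1-o(1))H(j_k).$$
Finally, $H(j_{k+2})-H(j_k)=O(\log j_k)=o(H(j_k))$ by Lemma 2. Thus $H(j_k)\sim H(s_N)$. ∎

### 5.4. Proof of Theorem 3(ii)

We glue perturbations at widely separated levels, a classical way of obtaining a lower bound at a fixed function (compare Birgé [2]).

A density $g$ with a finite Haar expansion belongs to $\mathcal F(\alpha+1,R',M')$ for some $R'$ and $M'$. So (A) provides $\gamma>0$, depending only on $\alpha$, such that $\mathcal R_n(\widetilde\theta,g)=O(n^{-2\gamma}\rho_n^2)$ for each such $g$.

Start from $g_0=\phi$ and $\delta_0=1/2$. Suppose that $g_{r-1}$ and $\delta_{r-1}$ have been chosen. Take $j=j_r$ larger than all levels used so far, with $R\sum_{i\ge j}2^{-\alpha i}\le\delta_{r-1}$. Put
$$b=R^22^{-2\alpha j},\qquad I_r=\big\{n:\ 1\le n2^{-aj}\le R^{-2}\sqrt{\gamma j/8}\big\}.$$
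For $j$ large and $n\in I_r$, the bound of Lemma 3 with $g=g_{r-1}$ is at most
$$C(g_{r-1})\,e^{\gamma j/8}\,2^{-\gamma j/2}\le C(g_{r-1})\,e^{-\gamma j/5}.$$
The mass of $I_r$ is $\frac12\log j+O(1)$. So, if $j$ is large enough, we can fix the signs so that $g_r=g_{r-1}+h_\varepsilon$ satisfies $\mathcal R_n(\widetilde\theta,g_r)\ge b^2/16$ for all $n\in I_r$ outside a set of mass at most 1.

By Fatou's lemma, $f\mapsto\mathcal R_n(\widetilde\theta,f)$ is lower semicontinuous for uniform convergence of densities on $[0,1)$. Choose $\delta_r>0$ such that $\|f-g_r\|_\infty\le\delta_r$ implies $\mathcal R_n(\widetilde\theta,f)>b^2/32$ for these finitely many $n$.

The $g_r$ converge uniformly to a density $f\in\mathcal F(\alpha,R,3/2)$, and $\|f-g_r\|_\infty\le\delta_r$ for all $r$. With $N_r=\max I_r$, (22) gives
$$S_{N_r}(\widetilde\theta,f,\lambda)\ge\tfrac12\log j_r-C(\lambda).$$
Since $\log\log N_r=\log j_r+O(1)$, the result follows. ∎

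### 5.5. Proof of Proposition 1

By Lemma 1 with $p=8$ and a union bound, there is $C$ such that, with probability at least $1/2$, $V_J\le C(J+1)^{1/4}$ for all $J\le J_n$. Since $\widehat\theta_J\ge0$, the penalty at level $J$ is at least $c\sqrt{(J+1)2^J}/n$. Also $B_J\ge c2^{-2\alpha J}$ for all $J$. On this event, (3) gives
$$\widehat\theta^{\rm pen}-\theta-L_n\le\frac Cn-c\min_{J\ge0}\Big\{2^{-2\alpha J}+\frac{\sqrt{(J+1)2^J}}n\Big\}.$$
The minimum is of order $(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$, which dominates $1/n$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

We follow the proof of Lemma 1 in [16], but treat several levels jointly.

For a bounded symmetric kernel $Q$, put
$$Q^\circ(x,y)=Q(x,y)-\mathbb EQ(x,X_1)-\mathbb EQ(X_1,y)+\mathbb EQ(X_1,X_2),$$
$$U(Q)=\frac1{n-1}\sum_{l\ne l'}Q^\circ(X_l,X_{l'}).$$
We use the inequality of Giné, Latała and Zinn [11], in the version of Houdré and Reynaud-Bouret [13, Theorem 3.4]. For an absolute constant $C$ and all $t>0$,
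$$\mathbb P\Big(|U(Q)|>C\Big(A_1\sqrt t+A_2t+\frac{A_3t^{3/2}}{\sqrt n}+\frac{A_4t^2}n\Big)\Big)\le6e^{-t},$$
where $A_1^2=\mathbb EQ^2(X_1,X_2)$, $A_3^2=\sup_x\mathbb EQ^2(x,X_1)$, $A_4=\|Q\|_\infty$ and
$$A_2=\sup\big\{|\mathbb E[Q(X_1,X_2)u(X_1)w(X_2)]|:\ \mathbb Eu^2(X_1)\le1,\ \mathbb Ew^2(X_1)\le1\big\}.$$
The cited statement uses these quantities for $Q^\circ$; they are at most four times those for $Q$.

**Evaluation of $A_1,\dots,A_4$.** Let $Q_j(x,y)=2^{-j/2}\sum_k\psi_{j,k}(x)\psi_{j,k}(y)$, and consider $Q=\sum_{i\le j<J_n}v_jQ_j$ with $\sum v_j^2=1$.

We have $\mathbb EQ_j^2=\theta_j\le\sigma^2$. For $j<j'$, exactly one $\psi_{j,k}$ is nonzero on the support of $\psi_{j',k'}$, and it is constant there with modulus $2^{j/2}$. Hence
$$\mathbb E[Q_jQ_{j'}]=2^{-(j+j')/2}\sum_{k,k'}\Big(\int\psi_{j,k}\psi_{j',k'}f\Big)^2=2^{-(j'-j)/2}b_{j'}\le2^{-(j'-j)/2}\sigma^2 .$$
The row sums of this Gram matrix are at most $6\sigma^2$, so $A_1^2\le6\sigma^2$.

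By Bessel's inequality, $|\mathbb E[Q(X_1,X_2)u(X_1)w(X_2)]|\le2^{-i/2}\|uf\|_2\|wf\|_2$, so $A_2\le M2^{-i/2}$. By orthonormality, $\int Q^2(x,y)\,dy=1$, so $A_3^2\le M$. Finally,
$$A_4\le\sum_j|v_j|2^{j/2}\le2^{J_n/2}\le n/\log^{3/2}n .$$
Thus
$$\mathbb P\Big(|U(Q)|>C\Big(\sigma\sqrt t+M2^{-i/2}t+\sqrt{\frac Mn}\,t^{3/2}+\frac{t^2}{\log^{3/2}n}\Big)\Big)\le6e^{-t}.\tag{23}$$
The same four bounds, with $i=J$, hold for the kernel $P_J(x,y)=2^{-J/2}\sum_k\phi_{J,k}(x)\phi_{J,k}(y)$ when $J\le J_n$. So (23) applies to it as well.

**Linear terms.** For $g\in\mathbb L_2$ with $\|g\|_\infty\le M$, put
$$\nu(g)=\frac2n\sum_l\big(g(X_l)-\mathbb Eg(X_l)\big),\qquad\zeta(g)=n\Big(|\nu(g)|-\frac{\|g\|_2^2}2\Big)_+ .$$
Since $\mathbb Eg^2(X_1)\le M\|g\|_2^2$, Bernstein's inequality and $2xy\le x^2+y^2$ give
$$\mathbb P(\zeta(g)>CMt)\le2e^{-t}.\tag{24}$$

**The variables $V_J$ and $W_j$.** Hoeffding's decomposition gives
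$$\widehat\theta_J-\theta-L_n+B_J=\nu(f_J-f)+\frac{2^{J/2}}nU(P_J),$$
$$Z_j-\mu_j=n2^{-j/2}\nu(f_{j+1}-f_j)+U(Q_j).$$
So (3) holds with
$$V_J=|U(P_J)|+2^{-J/2}\zeta(f_J-f),\qquad W_j=|U(Q_j)|+2^{-j/2}\zeta(f_{j+1}-f_j).$$
The moment bounds follow by integrating (23) and (24).

**The event $\Omega$.** We have
$$|\widehat\sigma^2-\sigma^2|\le|\nu(f_{J_n})|+|U(P_{J_n})|/\log^{3/2}n .$$
By Hoeffding's inequality, the first term exceeds $1/4$ with probability at most $2e^{-cn/M^2}$. By (23) with $t=8\log n$, the second is at most $C(M)/\sqrt{\log n}$ outside an event of probability $6n^{-8}$. This bounds $\mathbb P(\Omega^c)$ for $n\ge n_0(M)$. Smaller $n$ are absorbed into the constant.

**Proof of (4).** We may assume $i<J_n$, so that $t\le9\log n$ and $n\ge2^{i/2}$. We may also assume $i\ge i_0(M)$, since otherwise $t\le3i_0(M)$ and (4) holds by the choice of $C(M)$. For $i_0(M)$ large enough, we then have
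$$M2^{-i/2}t\le1,\qquad\sqrt{M/n}\,t^{3/2}\le1,\qquad t^2/\log^{3/2}n\le27\sqrt t .$$

Let $\xi$ be the vector of the $U(Q_j)$ for $i\le j<\min(i+t,J_n)$. The unit sphere of the corresponding space has a $1/2$-net with at most $5^t$ points, and $\|\xi\|_2\le2\max_v|\langle v,\xi\rangle|$ over this net. Apply (23), with $8t$ in place of $t$, at each point of the net. We get $\|\xi\|_2\le C\sigma\sqrt t$, with $C$ absolute, outside an event of probability $6\cdot5^te^{-8t}\le6e^{-6t}$.

By (24), outside an event of probability $2te^{-8t}$, all the terms $2^{-j/2}\zeta(f_{j+1}-f_j)$ in this range are bounded by an absolute constant. Since $\sigma\ge1$, (4) follows. ∎

### 6.2. Proof of Lemma 2

By concavity, $\omega(u)/u$ decreases to a limit $\delta\ge0$. For $1\le u\le w$ we therefore have
$$1\le\omega(w)/\omega(u)\le w/u,\qquad\omega(u)/u\le\omega(1).\tag{25}$$
This gives the Lipschitz bound, and also $\omega(\Gamma(u))\le c_\omega\,\omega(u)$ for $u\ge1$.

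(a) The ratio $v/u$ stays bounded. By (25), $\log\omega(w)\sim\log\omega(u)$ uniformly in $w\in[u,v]$. Also $\omega(w)/w\sim\omega(u)/u$ uniformly: if $\delta>0$ both tend to $\delta$, and if $\delta=0$ then $v/u\to1$. Hence $\log(1+\omega(w)/w)\sim\log(v/u)$. Integrating against $dw/w$ gives (a).

(b) We have $uH'(u)\ge\log\omega(u)/(2\log c_\omega)$, which tends to infinity.

(c) Put $u_0=u$ and $u_{i+1}=\Gamma(u_i)$, and let $k\ge1$ be such that $u_k\le v<u_{k+1}$. For large $u$ all $\omega(u_i)$ are at least 2, so
$$v-u\le\sum_{i\le k}\omega(u_i)\le(1+c_\omega)\sum_{i<k}\omega(u_i)\le(1+c_\omega)\prod_{i<k}\omega(u_i).$$
Take logarithms and apply (a) to each interval $[u_i,u_{i+1}]$ with $i<k$. The term $\log(1+c_\omega)$ is negligible because $\omega(u)\to\infty$. ∎
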